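# The Efficiency of Higher Order Statistical Chromatography

Claude

*Autonomous unpublished manuscript*

**Abstract**

Statistical chromatography of order $k$ removes the unknown base measure from a semiparametric generalized linear model by conditioning on the order statistics of every subsample of size $k$. We determine how its efficiency depends on $k$. There are three main results. (i) For a null coefficient in the Gaussian linear model with multiple correlation $\rho$, the efficiency loss has a phase transition at $\rho=1/2$. It is asymptotic to an explicit constant times $k^{-2}$ below this value, $k^{-2}(\log k)^{3/2}$ at it, and $k^{-1/\rho}(\log k)^{1/2}$ above it. (ii) As $\rho\to1$, the loss vanishes if and only if $k\sqrt{1-\rho^2}\to\infty$. (iii) For any design and base measure with bounded odds ratios, the loss obeys a dimension-free bound of order $k^{-2}$. It need not be monotone: pairs can be fully efficient while triples and all large orders are not.

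## 1 Introduction

Ning, Zhao and Liu (2014) developed high dimensional inference for generalized linear models with an unknown base measure. Their method, statistical chromatography, replaces an intractable likelihood over $n!$ permutations by a composite likelihood over subsamples of size $k$. They analyze $k=2$ and show that it is efficient when every coefficient vanishes. They also define the higher orders, but leave their theory open. Since the computation grows quickly with $k$, it is natural to ask how much efficiency a higher order buys. Two examples frame the question.

**Example 1: Gaussian Linear Regression.** Let $X\sim N(0,\Sigma_x)$ with $\Sigma_x$ nonsingular, and let $Y$ equal $\theta^TX$ plus independent Gaussian noise. We test a coefficient whose true value is zero. The other covariates may be highly predictive, as measured by $\rho=\operatorname{Corr}(\theta^TX,Y)\in(0,1)$. When $\rho$ is large, the order statistics of a small subsample almost reveal the ranks, and conditioning on them could be costly.

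**Example 2: Bounded Odds Ratios.** Suppose that the response and the linear predictor are bounded, as in many logistic regressions. Here one wants a guarantee that does not involve the dimension, the design or the base measure.

Our first contribution is the exact asymptotic efficiency loss in Example 1. Its exponent changes when the covariates explain one quarter of the variance of $Y$. We also find the order needed for efficiency as $\rho\to1$.

Our second contribution is a bound for Example 2 that holds for every $k$, together with a logistic model in which raising the order destroys efficiency.

Our third contribution is an exchange inequality for Hellinger distances between unpaired samples, given in Lemma 5.2. It controls the ratios of random permanents that arise in Example 1, for every $\rho<1$.

**Comparison with Related Works:** Conditioning on order statistics goes back to Kalbfleisch (1978). The pairwise likelihood is due to Liang and Qin (2000), who examined its efficiency in examples; see also Chan (2013). Full maximum likelihood is studied by Luo and Tsai (2012) and Diao, Ning and Qin (2012), and the efficient score by Chen (2007) and Goldberg and Gorfine (2019). We know of no earlier rate in $k$ for the composite estimator.

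The closest results concern conditioning within a single block. Harchaoui, Liu and Pal (2020) expand the conditional mean of a sum, given the two marginal samples, to second order. The convergence in our Lemma 3.1 is the $L^2$ counterpart of their first order expansion. He and Yan (2026) bound the information lost by conditioning with binary responses. Our inequality (A.2) extends their Proposition 3 from $2\times2$ tables to general variables, and its proof uses test statistics built from pairs, as they do for binary strata. These single-block losses are of order $1/k$.

The detection problem for unpaired samples (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025) has no transition at any fixed $\rho<1$. Xu, Reid and Xu (2016) show, in other models, that larger components can make a composite likelihood less efficient.

Section 2 describes the model, and Section 3 derives the variance of order $k$ chromatography. Section 4 states the main results. Section 5 proves the phase transition, and the appendices contain the other proofs.

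**Notation:** The law of $Z=(X,Y)$ is $P$, and $Z_1,Z_2,\dots$ are independent copies. The inner product and norm of $L^2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Operators act on vectors coordinatewise. Symmetric matrices and operators are ordered as quadratic forms. We put $S_kh=\sum_{i\le k}h(Z_i)$, and $a\lesssim b$ means $a\le Cb$ for a constant $C$.

## 2 The Model and Its Information Bound

**Definition 2.1 (Semiparametric generalized linear model).** The conditional law of $Y$ given $X=x\in\mathbb R^d$ is proportional to $\exp(\beta^Tx\cdot y)f(dy)$, where the vector $\beta$, the measure $f$ and the law of $X$ are unknown.

Write $\beta^*=(\alpha^*,\gamma^*)$ for the true value, with $\alpha$ the scalar of interest. The density of $P$ with respect to the product of its marginals is positive and has the form
$$\xi(x,y)=a(x)c(y)\exp(\beta^{*T}x\cdot y).$$

Let $\mathcal N$ be the closed span of the square integrable functions of $X$ alone and of $Y$ alone, and let $\Pi$ be the projection onto $\mathcal N^\perp$. The centered elements of $\mathcal N$ form the nuisance tangent space (Goldberg and Gorfine, 2019, Lemma 1). Hence the efficient score and information are
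$$\mathbf s=\Pi(XY),\qquad \mathbf I=\mathbb E(\mathbf s\mathbf s^T).$$
Throughout, $X$ and $Y$ have finite fourth moments and $\mathbf I$ is nonsingular.

## 3 Higher Order Inference

### 3.1 Chromatography of Order $k$

Let $\mathcal F_k$ be generated by $X_1,\dots,X_k$ and the order statistics of $Y_1,\dots,Y_k$. Conditional expectations given $\mathcal F_k$ are averages over the pairings $(X_i,Y_{\pi(i)})_{i\le k}$, with weights proportional to $\prod_i\xi(X_i,Y_{\pi(i)})$. The factors $a$ and $c$ cancel from these weights. Apart from a factor $1/k$, the order $k$ likelihood of Ning, Zhao and Liu is
$$\ell_k(\beta)=\frac1k\binom nk^{-1}\sum_{|J|=k}\Big\{\sum_{i\in J}\beta^TX_iY_i-\log\sum_{\pi}\exp\Big(\sum_{i\in J}\beta^TX_iY_{\pi(i)}\Big)\Big\},$$
where $J\subseteq\{1,\dots,n\}$ and $\pi$ ranges over the permutations of $J$.

For $h\in L^2(P)$, define
$$A_kh(z)=\mathbb E\{S_kh-\mathbb E(S_kh\mid\mathcal F_k)\mid Z_1=z\}.$$
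By symmetry in the observations,
$$\langle g,A_kh\rangle=k^{-1}\,\mathbb E\operatorname{Cov}(S_kg,S_kh\mid\mathcal F_k).\tag{3.1}$$

**Lemma 3.1.** For $k\ge2$, the operator $A_k$ is self-adjoint, satisfies $0\le A_k\le\mathrm{Id}$, and has kernel $\mathcal N$. As $k\to\infty$, $A_kh\to\Pi h$ for every $h\in L^2(P)$.

*Proof.* See Appendix B.1. □

The Hájek projection of $\nabla\ell_k(\beta^*)$ is $n^{-1}S_n(A_k\mathbf s)$. The expected negative Hessian and the sandwich covariance are
$$\mathbf H_k=\mathbb E\{\mathbf s(A_k\mathbf s)^T\},\qquad \mathbf V_k=\mathbf H_k^{-1}\,\mathbb E\{(A_k\mathbf s)(A_k\mathbf s)^T\}\,\mathbf H_k^{-1}.$$
Our object of study is the efficiency for $\alpha$,
$$\operatorname{eff}_k=(\mathbf I^{-1})_{11}/(\mathbf V_k)_{11}.$$

### 3.2 The Directional Likelihood in High Dimensions

The same variance governs inference when $d$ exceeds $n$. Put $\mathbf w^*=(\mathbf H_k)_{\gamma\gamma}^{-1}(\mathbf H_k)_{\gamma\alpha}$ and $\mathbf v=(1,-\mathbf w^{*T})^T$. Given initial estimators $\widehat\beta=(\widehat\alpha,\widehat\gamma)$ and $\widehat{\mathbf w}$, let $\widehat\alpha_k^P$ maximize the directional likelihood
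$$\widehat\ell_k(\alpha)=\ell_k\big(\alpha,\widehat\gamma+(\widehat\alpha-\alpha)\widehat{\mathbf w}\big).$$

**Proposition 3.1.** Fix $k$, and let $P$ and $d\ge2$ depend on $n$. Suppose that $(\mathbf H_k^{-1})_{11}$ and $(\mathbf V_k)_{11}$ are bounded away from zero and infinity. Put $B=1+(\mathbb E\|X\|_\infty^8\,\mathbb EY^8)^{1/8}$. Assume that, for some $a_n\ge\sqrt{\log d/n}$,
$$\|\widehat\beta-\beta^*\|_1+\|\widehat{\mathbf w}-\mathbf w^*\|_1=O_{\mathbb P}(a_n),\qquad \sqrt n\,B^3\|\mathbf v\|_1^3a_n^2\to0.$$
Then $\sqrt n(\widehat\alpha^P_k-\alpha^*)/(\mathbf V_k)_{11}^{1/2}\rightsquigarrow N(0,1)$.

*Proof.* See Appendix B.2. □

## 4 Main Results

We begin with Example 1. Put $\sigma=\sqrt{1-\rho^2}$. Let $(T,Y)$ be standard bivariate normal with correlation $\rho$, and let $\chi_j$ be the orthonormal Hermite polynomials. Define
$$\varepsilon(t,y)=\frac{y-\rho t}{\sigma},\qquad c_j(t)=\sigma\sqrt j\,\rho^{j-1}\chi_{j-1}(t),$$
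$$G(t,y)=\sum_{j\ge1}c_j(t)\,\frac{\chi_j(y)-\rho^j\chi_j(t)}{1-\rho^{2j}}.$$

**Theorem 4.1.** In Example 1 with $\alpha^*=0$, the efficiency depends only on $k$ and $\rho$. As $k\to\infty$,
$$1-\operatorname{eff}_k\sim\begin{cases}\big(\|G\|^2-\langle G,\varepsilon\rangle^2\big)\,k^{-2},&0<\rho<1/2,\\[2mm] \dfrac{8}{9\sqrt\pi}\;k^{-2}(\log k)^{3/2},&\rho=1/2,\\[3mm] \dfrac{(1-\rho)\,\Gamma(1/\rho)\,\Gamma(2-1/\rho)}{\sqrt{2\pi\rho^3}\,(1-\rho^2)^{1/(2\rho)}}\;k^{-1/\rho}(\log k)^{1/2},&1/2<\rho<1.\end{cases}$$
Norms and inner products here refer to the law of $(T,Y)$. Each constant is finite and positive.

*Proof.* See Section 5. □

**Remark 4.1.** The mechanism can be described informally. The conditional law leaves an observation $z$ paired as it was with probability close to $\xi(z)/\{k+\xi(z)\}$, and that share of its residual is lost. The rate $k^{-2}$ therefore needs $\xi\in L^2(P)$, which holds exactly when $\rho<1/2$. For larger $\rho$, the loss comes from the rare observations with $\xi(z)$ of order $k$.

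The next theorem lets the signal vary with the order. It says that $k$ must dominate the signal-to-noise ratio $\rho/\sigma$.

**Theorem 4.2.** In Example 1 with $\alpha^*=0$, take any sequence of pairs $(k,\rho)$ with $\rho$ bounded away from zero. Then $\operatorname{eff}_k\to1$ if and only if $k\sqrt{1-\rho^2}\to\infty$.

*Proof.* See Appendix A.1. □

We now turn to general models, and to all coefficients at once.

**Theorem 4.3.** In every model of Section 2, $\mathbf V_k\ge\mathbf I^{-1}$ and $\mathbf V_k\to\mathbf I^{-1}$. If $|(Y_1-Y_2)\,\beta^{*T}(X_1-X_2)|\le\Delta$ almost surely, then for every $k\ge2$,
$$\Big\{1-\Big(\frac{\sinh\Delta}{k-1+\cosh\Delta}\Big)^2\Big\}\mathbf V_k\le\mathbf I^{-1}.$$

*Proof.* See Appendix A.2. □

The case $\Delta=0$, $k=2$ recovers Proposition 4.1 of Ning, Zhao and Liu. If no odds ratio exceeds two, pairs have efficiency at least $8/9$ in every dimension.

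The overlap between subsamples is essential for the rate $k^{-2}$. Disjoint blocks carry information $\mathbf H_k$ per observation, and (A.2) shows that they lose at least the fraction $1/\{1+(k-1)e^\Delta\}$.

Finally, the exponent in Theorem 4.3 cannot be improved, and a higher order can be worse.

**Proposition 4.1.** There is a logistic regression with two bounded covariates and $\beta^*\ne0$ in which $\operatorname{eff}_2=1$, $\operatorname{eff}_3<1$, and $k^2(1-\operatorname{eff}_k)$ has a positive limit.

*Proof.* See Appendix A.3. □

**Remark 4.2 (Scope).** These results compare asymptotic variances, with $n\to\infty$ at each $k$. By linear reparametrization, Theorems 4.1 and 4.2 cover every contrast $\mathbf c^T\beta$ whose true value is zero. For the remaining direction in Example 1, which is the size of the signal, we prove convergence to the bound but no rate.

## 5 Proof of Theorem 4.1

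The argument has four steps. We first express the influence function through a ratio of permanents. We then bound the fluctuations of this ratio, use the bound to control a remainder, and evaluate the leading term. Put $m=k-1$. Implied constants do not depend on $m$ or on the point $z$.

**Step 1: Represent the influence function.** Replace the first covariate by its standardized residual $W$ on the others. This rescales $\alpha$ and leaves $\operatorname{eff}_k$ unchanged. Since $\alpha^*=0$, the variable $W$ is independent of the other covariates and $Y$ jointly. The rest of this step uses only this independence, and not normality.

Let $T$ be the standardized linear predictor, and let $\varepsilon$ be $Y-\mathbb E(Y\mid T)$ scaled to unit variance. The first coordinate of $\mathbf s$ is a multiple of $W\varepsilon$. Neither the other coordinates nor the pairing weights involve $W$. Averaging over $W_2,\dots,W_k$ gives $A_k(W\varepsilon)=W\psi_k$, where
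$$\psi_k=\varepsilon-\eta_k,\qquad \eta_k(z)=\mathbb E\big[\mathbb E\{\varepsilon(Z_1)\mid\mathcal F_k\}\mid Z_1=z\big].$$
Hence $\mathbf I$, $\mathbf H_k$ and $\mathbf V_k$ are block diagonal, and
$$\operatorname{eff}_k=\frac{\langle\varepsilon,\psi_k\rangle^2}{\|\psi_k\|^2},\qquad 1-\operatorname{eff}_k=\frac{\|\eta_k\|^2-\langle\eta_k,\varepsilon\rangle^2}{\|\varepsilon-\eta_k\|^2}.\tag{5.1}$$
These quantities involve only the law of $(T,Y)$. From now on $Z=(T,Y)$, and $P,\xi,A_k,\Pi$ refer to this bivariate model.

Fix $z=(t,y)$ and define
$$r_z(t',y')=\frac{\xi(t,y')\,\xi(t',y)}{\xi(t',y')},\qquad\lambda=\frac{\xi(z)}m,$$
$$D[w]=\mathbb E\Big\{\frac1m\sum_{i=1}^mr_z(Z_i)w(Y_i)\;\Big|\;\mathcal F_m\Big\}.$$
The function $r_z$ is the $P$-density of a product law $K_z$. Under $K_z$, the first coordinate has the law of $T$ given $Y=y$, and the second has the law of $Y$ given $T=t$. Put $D=D[1]$ and $\dot D=D[\varepsilon(t,\cdot)]$, so that $\mathbb ED=1$ and $\mathbb E\dot D=0$.

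Adjoin $z$ to $Z_1,\dots,Z_m$. Every pairing of the enlarged sample arises uniquely from a pairing of the original one, in one of two ways. We may keep $(t,y)$, which multiplies the weight by $\xi(z)$. Or we may replace one pair $(t',y')$ by $(t,y')$ and $(t',y)$, which multiplies it by $r_z(t',y')$. Therefore
$$\mathbb E\big[\mathbb E\{w(Y_1)\mid\mathcal F_k\}\mid Z_1=z\big]=\mathbb E\,\frac{\lambda w(y)+D[w]}{\lambda+D}.\tag{5.2}$$

Write $\varepsilon=\varepsilon(z)$ and $\widehat\varepsilon=(\lambda\varepsilon+\dot D)/(\lambda+D)$. Then $\eta_k(z)=\mathbb E\widehat\varepsilon$ and $\mathbb E\{\widehat\varepsilon(\lambda+D)\}=\lambda\varepsilon$. Using $\mathbb ED=1$, we obtain
$$\eta_k=\frac{\lambda\varepsilon+\zeta_m}{1+\lambda},\qquad \zeta_m(z)=\mathbb E\{\Theta(1-D)\},\tag{5.3}$$
where
$$\Theta=\widehat\varepsilon-\frac{\lambda\varepsilon}{1+\lambda}=\frac{\dot D+\lambda\varepsilon(1-D)/(1+\lambda)}{\lambda+D}.\tag{5.4}$$

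**Step 2: Bound the fluctuations of $D$ and $\dot D$.** We return to the Gaussian model, with $Y$ standardized. Under $P$, the coordinates
$$u=\frac{t+y}{\sqrt{2(1+\rho)}},\qquad v=\frac{y-t}{\sqrt{2(1-\rho)}}$$
are independent standard normal variables, and
$$\xi=\sigma^{-1}e^{\rho(u^2-v^2)/2},\qquad\varepsilon=\frac{\sqrt{1-\rho}\,u+\sqrt{1+\rho}\,v}{\sqrt2}.\tag{5.5}$$
Moreover,
$$r_z(z')=\xi(z)\exp\Big\{-\frac{\rho(u-u')^2}{2(1-\rho)}+\frac{\rho(v-v')^2}{2(1+\rho)}\Big\}.$$
For $p=1+q$ with $0<q<1/\rho$, Gaussian integration gives
$$\mathbb E\,r_z^p=\frac{\sigma^{-q}}{\sqrt{1-q^2\rho^2}}\exp\Big\{\frac{pq\rho^2}2\Big(\frac{u^2}{1+q\rho}+\frac{v^2}{1-q\rho}\Big)\Big\}.\tag{5.6}$$
Put $|z|=\max(|t|,|y|)$. After normalization, $r_z^p\,dP$ is a Gaussian law with fixed covariance and mean linear in $z$. Thus
$$\mathbb E\{r_z(Z)^p|\varepsilon(t,Y)|^p\}\lesssim(1+|z|)^p\,\mathbb E\,r_z^p.\tag{5.7}$$

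Let $D_0=D$ and $D_\pm=D[\sqrt{2\pi}\,\varepsilon(t,\cdot)_\pm]$, using positive and negative parts. All three have mean one, and $\dot D=(D_+-D_-)/\sqrt{2\pi}$. Set
$$\delta_m(z)=\sum_{\bullet\in\{0,+,-\}}\mathbb E\big(\sqrt{D_\bullet}-1\big)^2.$$
The growth of (5.6) in $v$ is too fast for a direct moment bound to suffice. The following lemma avoids it.

**Lemma 5.1.** For $0<q\le1$ and $m\ge2$,
$$\delta_m(z)\lesssim m^{-q}(1+|z|)^4e^{\kappa_q|z|^2},\qquad\kappa_q=\frac{q(1+q)\rho^2}{(1+\rho)(1+q\rho)}.$$

To prove it, consider $m$ independent pairs, and record only the multiset of first coordinates and the multiset of second coordinates. Let $Q_m$ be the law of this record when every pair has law $P$. Let $Q_m(K)$ be its law when one pair instead has law $K$, and define $Q_m(K,K')$ likewise. For laws $\mu,\nu$ on $\mathbb R$, let $\mathsf d_m(\mu,\nu)$ be the Hellinger distance between $Q_m(\mu\otimes\nu)$ and $Q_m$, that is, the $L^2$ distance between their root densities.

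**Lemma 5.2 (Exchange inequality).** For $m\ge2$ and any laws $\mu,\mu',\nu,\nu'$,
$$\mathsf d_m(\mu,\nu)\le\mathsf d_m(\mu',\nu)+\mathsf d_{m-1}(\mu,\nu')+\mathsf d_{m-1}(\mu',\nu'),$$
$$\mathsf d_m(\mu,\nu)\le\mathsf d_m(\mu,\nu')+\mathsf d_{m-1}(\mu',\nu)+\mathsf d_{m-1}(\mu',\nu').$$

*Proof.* Since the pairing is not recorded,
$$Q_m(\mu\otimes\nu,\mu'\otimes\nu')=Q_m(\mu'\otimes\nu,\mu\otimes\nu').$$
Adjoining an independent pair is a Markov kernel, so it cannot increase Hellinger distance. The displayed law is therefore within $\mathsf d_{m-1}(\mu',\nu')$ of $Q_m(\mu\otimes\nu)$, and within $\mathsf d_{m-1}(\mu,\nu')$ of $Q_m(\mu'\otimes\nu)$. The triangle inequality gives the first claim. The second is symmetric. □

*Proof of Lemma 5.1.* Let $\nu_a=\nu_a^0=N(\rho a,\sigma^2)$, and let $\nu_a^\pm$ have density $\sqrt{2\pi}\,\varepsilon(a,\cdot)_\pm$ with respect to $\nu_a$. The variable $D_\bullet$ depends only on the two multisets, and it is the density of $Q_m(\nu_y\otimes\nu_t^\bullet)$ with respect to $Q_m$. Hence
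$$\delta_m(z)=\sum_\bullet\mathsf d_m(\nu_y,\nu_t^\bullet)^2.$$

For $1\le p\le2$ and $x\ge0$, we have $(\sqrt x-1)^2\le|x-1|^p$. Also, independent centered variables satisfy $\mathbb E|\sum V_i|^p\le2\sum\mathbb E|V_i|^p$ (von Bahr and Esseen, 1965). Conditional Jensen and (5.7) now give
$$\mathsf d_m(\nu_a,\nu_b^\bullet)^2\lesssim m^{-q}(1+|a|+|b|)^2\,\mathbb E\,r_{(b,a)}^{1+q}.$$
Call $(\nu_a,\nu_b^\bullet)$ *short* if $|a-b|\le1$ and $|a|,|b|\le|z|$. At the point $(b,a)$, the coordinate $v$ is then bounded and $u^2\le2|z|^2/(1+\rho)$. By (5.6), every short pair satisfies
$$\mathsf d_m(\nu_a,\nu_b^\bullet)^2\lesssim m^{-q}(1+|z|)^2e^{\kappa_q|z|^2}.\tag{5.8}$$

Start from $(\nu_y,\nu_t^\bullet)$ and move the first index to zero in steps $a\to a'$ of length at most one. Each step uses the first exchange inequality with $\nu'=\nu_a$, and costs two short pairs. Then move the second law to $\nu_0$ in steps $\nu_b^\bullet\to\nu_{b'}$ of length at most one. Each step uses the second inequality with $\mu'=\nu_b$, and again costs two short pairs.

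The final pair $(\nu_0,\nu_0)$ is short. Thus $\mathsf d_m(\nu_y,\nu_t^\bullet)$ is at most a sum of $O(1+|z|)$ distances obeying (5.8), with $m$ or $m-1$. □

**Step 3: Control the remainder $\zeta_m$.** Put
$$J=\max_\bullet|D_\bullet-1|,\qquad b_m=\mathbb E(1+J;\,J>1/2).$$
Comparing $(\sqrt x-1)^2$ with $(x-1)^2$ near one, and with $1+|x-1|$ elsewhere, gives
$$\mathbb E(J^2;\,J\le1/2)+b_m\lesssim\delta_m.\tag{5.9}$$
Since $|\dot D|\le J$, (5.4) shows that $|\Theta|\le2(1+|\varepsilon|)J$ on $\{J\le1/2\}$.

On the complementary event, we use that $\widehat\varepsilon$ is a weighted average of $\varepsilon(z)$ and the $\varepsilon(t,Y_i)$. This gives $|\Theta|\lesssim|z|+M$, where $M=\max_{i\le m}|Y_i|$. Under both $Q_m$ and $Q_m(K_z)$, the responses are normal, with absolute means at most $|z|$ and variances at most one. A union bound yields
$$\mathbb E\big\{M(1+D);\,M>|z|+4\sqrt{\log m}\big\}\lesssim(1+|z|)m^{-2}.$$
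Consequently,
$$\mathbb E\{|\Theta(1-D)|;\,J>1/2\}\lesssim(1+|z|)\big(b_m\sqrt{\log m}+m^{-2}\big),\tag{5.10}$$
and
$$|\zeta_m(z)|\lesssim(1+|z|)\big(\delta_m+b_m\sqrt{\log m}+m^{-2}\big).\tag{5.11}$$
Any polynomial multiple of $e^{\kappa|z|^2}$ belongs to $L^2(P)$ when $\kappa<1/4$. We distinguish two cases.

*Case $\rho>1/2$.* At $q=1/(2\rho)$,
$$\kappa_q=\frac{2\rho+1}{6(1+\rho)}<\frac14.$$
Choose a slightly larger $q<1$ with $\kappa_q<1/4$. Lemma 5.1, (5.9) and (5.11) give
$$\|\zeta_m\|\lesssim m^{-q}\sqrt{\log m}=o\big(m^{-1/(2\rho)}\big).\tag{5.12}$$

*Case $\rho\le1/2$.* Take $q=1$, for which $\kappa_1\le2/9$. Formulas (5.6) and (5.7) also apply with $p=5/2$. Conditional Jensen and the Marcinkiewicz–Zygmund inequality then give
$$\mathbb EJ^{5/2}\lesssim m^{-5/4}e^{C|z|^2}.$$
Both $\delta_m$ and $\mathbb EJ^{5/2}$ bound $b_m$ up to constants. So, for a sufficiently small fixed $\tau>0$,
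$$b_m\lesssim\delta_m^{1-\tau}(\mathbb EJ^{5/2})^\tau\lesssim m^{-1-\tau/4}e^{0.23|z|^2}.$$
By (5.11),
$$m|\zeta_m(z)|\lesssim e^{0.24|z|^2}\in L^2(P).\tag{5.13}$$

We also need the limit of $m\zeta_m(z)$ for fixed $z$ in this case. On $\{J\le1/2\}$, (5.4) gives $\Theta=\dot D+O(\lambda J+J^2)$. Replacing $\Theta$ by $\dot D$ there changes $\zeta_m$ by $O(\lambda\delta_m+\mathbb EJ^{5/2})=o(1/m)$. On $\{J>1/2\}$, the bound (5.10) is $o(1/m)$, and so is $\mathbb E\{|\dot D(1-D)|;\,J>1/2\}\lesssim\mathbb EJ^{5/2}$. Hence
$$\zeta_m=-\operatorname{Cov}(\dot D,D)+o(1/m).$$
Put $\dot r_z(z')=r_z(z')\varepsilon(t,y')$, which has mean zero. By the law of total covariance, (3.1) and Lemma 3.1,
$$m\zeta_m(z)=-\langle\dot r_z,(\mathrm{Id}-A_m)r_z\rangle+o(1)\longrightarrow-\langle\dot r_z,(\mathrm{Id}-\Pi)r_z\rangle.\tag{5.14}$$

**Step 4: Evaluate the leading term.**

*Case $\rho<1/2$.* The centered part of $\mathcal N$ is the orthogonal sum, over $j\ge1$, of the planes spanned by $\chi_j(T)$ and $\chi_j(Y)$. These two unit vectors have inner product $\rho^j$. Their inner products with $r_z$ are $\rho^j\chi_j(y)$ and $\rho^j\chi_j(t)$. Their inner products with $\dot r_z$ are $0$ and $c_j(t)$, by Gaussian integration by parts. Inverting each Gram matrix gives
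$$\langle\dot r_z,(\mathrm{Id}-\Pi)r_z\rangle=\sum_{j\ge1}c_j(t)\,\rho^j\,\frac{\chi_j(t)-\rho^j\chi_j(y)}{1-\rho^{2j}}.$$
Differentiating Mehler's formula $\xi=\sum_j\rho^j\chi_j(t)\chi_j(y)$ in $t$ gives $\varepsilon\xi=\sum_{j\ge1}c_j(t)\chi_j(y)$. By (5.3) and (5.14), $m\eta_k\to G$ pointwise.

By (5.5), $\varepsilon\xi\in L^2(P)$. Together with (5.13), this gives convergence in $L^2(P)$, and (5.1) proves the first formula. Its constant is positive because $G$ is not a multiple of $\varepsilon$: for $t\neq0$, the coefficient of $\chi_2$ in $G(t,\cdot)$ is nonzero.

For the other two cases, put $g(x)=x^2/(1+x)^2$. Symmetry in $u$ gives
$$L_m:=\Big\|\frac{\lambda\varepsilon}{1+\lambda}\Big\|^2=\frac{1-\rho}2\,\mathbb E\{u^2g(\lambda)\}+\frac{1+\rho}2\,\mathbb E\{v^2g(\lambda)\}.$$

*Case $\rho=1/2$.* Here
$$m^2L_m=\frac2{3\pi}\iint\frac{u^2+3v^2}4\,\frac{e^{-v^2}}{(1+\lambda)^2}\,du\,dv.$$
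Substitute $u=w\sqrt{\log m}$, so that $\lambda=\sigma^{-1}m^{w^2/4-1}e^{-v^2/4}$. The factor $(1+\lambda)^{-2}$ tends almost everywhere to $\mathbb 1\{|w|<2\}$. For $m\ge3$ it is at most $e^{v^2/4}\min(1,e^{1-w^2/4})$. Dominated convergence gives
$$m^2L_m\sim\frac2{3\pi}\cdot\frac{\sqrt\pi}4\cdot\frac{16}3(\log m)^{3/2}=\frac8{9\sqrt\pi}(\log m)^{3/2}.$$

*Case $\rho>1/2$.* Changing variables from $|u|$ to $\lambda$ at fixed $v$,
$$\mathbb E\{u^2g(\lambda)\}=\frac{(\sigma m)^{-1/\rho}}{\pi\rho}\int_{\mathbb R}\int_0^\infty e^{-v^2}\Big\{v^2+\frac2\rho\log(\sigma m\lambda)\Big\}_+^{1/2}\frac{\lambda^{1-1/\rho}}{(1+\lambda)^2}\,d\lambda\,dv.$$
After division by $\sqrt{\log m}$, the square root tends to $\sqrt{2/\rho}$ and is $O(1+|v|+|\log\lambda|^{1/2})$. Also,
$$\int_0^\infty\frac{\lambda^{1-1/\rho}}{(1+\lambda)^2}\,d\lambda=\Gamma(2-1/\rho)\,\Gamma(1/\rho).$$
For the term in $v^2$, the normal tail bound gives $\mathbb P(\lambda>x\mid v)\le(\sigma mx)^{-1/\rho}$. Integrating against $g'(x)$ shows that $\mathbb E\{v^2g(\lambda)\}=O(m^{-1/\rho})$. By dominated convergence, $L_m$ is asymptotic to the third expression in the theorem.

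In both of these cases, $\|\zeta_m\|^2=o(L_m)$ by (5.12) or (5.13). Hence $\|\eta_k\|^2\sim L_m$. Since $\mathbb E(\varepsilon^2\xi)<\infty$ for every $\rho<1$,
$$|\langle\eta_k,\varepsilon\rangle|\le m^{-1}\mathbb E(\varepsilon^2\xi)+\|\zeta_m\|=o\big(\sqrt{L_m}\big).$$
Now (5.1) gives $1-\operatorname{eff}_k\sim L_m$, which proves Theorem 4.1. □

# Appendix

## A Proofs of the Other Results in Section 4

### A.1 Proof of Theorem 4.2

We keep the notation of Section 5, but $z$ is now a random point $Z\sim P$. Let $\widetilde{\mathbb P}$ be the law under which $Z_1\sim K_Z$ given $Z$, while $Z_2,\dots,Z_m$ remain independent with law $P$. Under $\widetilde{\mathbb P}$, the variables $\varepsilon=\varepsilon(Z)$ and $\varepsilon'=\varepsilon(T,Y_1)$ are independent standard normals.

We have $\langle\varepsilon,\psi_k\rangle=\mathbb E\operatorname{Var}\{\varepsilon(Z_1)\mid\mathcal F_k\}$. Write this variance as half the mean squared difference of two conditionally independent copies, and apply (5.2) with $w=\{\varepsilon(z)-\varepsilon(t,\cdot)\}^2$. This gives
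$$\langle\varepsilon,\psi_k\rangle=\frac12\,\widetilde{\mathbb E}\,\frac{(\varepsilon-\varepsilon')^2}{\lambda+D}.\tag{A.1}$$

Under $\widetilde{\mathbb P}$, both $\sigma\xi(Z)$ and $\sigma r_Z(Z_1)$ are tight uniformly in $\rho$. For the first, this follows from (5.5). For the second, note that $(T,Y_1)$ and $(T_1,Y)$ have law $P$, whereas $(T_1,Y_1)$ is standard bivariate normal with correlation $\rho^3$. Its $v$ coordinate has variance $(1-\rho^3)/(1-\rho)\le3$, and $1/(\sigma\xi)\le e^{v^2/2}$.

*Sufficiency.* Suppose that $m\sigma\to\infty$. Choose $L$ with $L\sigma\to\infty$ and $L/m\to0$. Put $\bar D=m^{-1}\sum_ir_Z(Z_i)$. Truncating the summands at $L$ gives
$$\mathbb E|D-1|\le\mathbb E|\bar D-1|\le\sqrt{L/m}+2\,\widetilde{\mathbb P}\{r_Z(Z_1)>L\}\to0.$$
It follows that $\widetilde{\mathbb P}(|D-1|>x)=\mathbb E(D;\,|D-1|>x)\to0$ for every $x>0$. Also $\lambda\to0$ in probability. Fatou's lemma in (A.1) gives $\liminf\langle\varepsilon,\psi_k\rangle\ge1$. Since $\|\psi_k\|\le1$ by Jensen's inequality, $\operatorname{eff}_k\to1$.

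*Necessity.* Pass to a subsequence on which $m\sigma$ is bounded. Symmetric functions $F$ of $Z_1,\dots,Z_m$ satisfy $\widetilde{\mathbb E}F=\mathbb E(\bar DF)$. In particular $\widetilde{\mathbb E}(D/\bar D)=1$. Moreover, $\bar D$ is $r_Z(Z_1)/m$ plus a nonnegative variable of mean at most one. Hence $m\sigma(\lambda+D)$ is tight under $\widetilde{\mathbb P}$, and (A.1) yields
$$\|\psi_k\|\ge\langle\varepsilon,\psi_k\rangle\ge c\,m\sigma$$
for some $c>0$. On the other hand, $\mathbb E|\dot D|\le1$ for each fixed $z$, so
$$|\psi_k(z)|=\Big|\mathbb E\,\frac{D\varepsilon-\dot D}{\lambda+D}\Big|\le\frac{|\varepsilon|+1}\lambda=(|\varepsilon|+1)\,m\sigma\,e^{-\rho(u^2-v^2)/2}.$$

Let $E=\{u\ge u_0,\ 2\le v\le3\}$. For a large fixed $u_0$, we have $\varepsilon\ge1$ and $|\psi_k|/\|\psi_k\|\le\varepsilon/2$ on $E$. Therefore
$$2-2\sqrt{\operatorname{eff}_k}=\Big\|\varepsilon-\frac{\psi_k}{\|\psi_k\|}\Big\|^2\ge\frac{P(E)}4.$$
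The probability $P(E)$ is positive and does not depend on $k$ or $\rho$. □

### A.2 Proof of Theorem 4.3

By a linear change of parameter, assume that $\mathbf I$ is the identity. Put $\boldsymbol\Sigma_k=\mathbb E\{(A_k\mathbf s)(A_k\mathbf s)^T\}$. Bessel's inequality gives $\boldsymbol\Sigma_k\ge\mathbf H_k^2$, so $\mathbf V_k\ge\mathbf I^{-1}$. The convergence follows from Lemma 3.1.

Now suppose that the odds ratios are bounded. We claim that, on $\mathcal N^\perp$,
$$a:=\frac{k-1}{k-1+e^\Delta}\;\le\;A_k\;\le\;\frac{k-1}{k-1+e^{-\Delta}}=:b.\tag{A.2}$$
Take $h\in\mathcal N^\perp$ with $\|h\|=1$, and put
$$S=S_2h,\qquad S'=h(X_1,Y_2)+h(X_2,Y_1),\qquad R=e^{-(Y_1-Y_2)\beta^{*T}(X_1-X_2)}.$$
Swapping the two responses exchanges $S$ and $S'$ and inverts $R$. The law of the swapped sample has density $R$ with respect to $P\otimes P$. Hence
$$\mathbb E(RS')^2=\mathbb E(S^2/R)\le2e^\Delta,\qquad\mathbb E(S'^2)=\mathbb E(RS^2)\le2e^\Delta.$$

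For the lower bound, take $\phi=S-RS'$. The two pairings have weights in the ratio $1:R$, so $\mathbb E(\phi\mid\mathcal F_2)=0$. For bounded $g$,
$$\mathbb E\{RS'g(Z_1)\}=\mathbb E\{S\,g(X_1,Y_2)\}=0,$$
because $\mathbb E(h\mid X)=\mathbb E(h\mid Y)=0$. Thus $RS'$ is a degenerate kernel, and (B.1) gives $\langle h,A_kh\rangle\ge a$.

For the upper bound, let $\phi'$ be the degenerate part of $S'$ in its Hoeffding decomposition, and put
$$U=S_kh+\sum_{i<j}\phi'(Z_i,Z_j).$$
This differs from $\sum_{i,j}h(X_i,Y_j)$ by the $S_k$-sum of a function in $\mathcal N$, so it is $\mathcal F_k$-measurable. We have $\mathbb E(US_kh)=k$ and $\mathbb EU^2\le k+k(k-1)e^\Delta$. By Cauchy–Schwarz,
$$1-\langle h,A_kh\rangle=k^{-1}\,\mathbb E\big[\{\mathbb E(S_kh\mid\mathcal F_k)\}^2\big]\ge\frac1{1+(k-1)e^\Delta}.$$
This proves (A.2).

We finish with the standard argument for Kantorovich's inequality. From $(A_k-a)(b-A_k)\ge0$ we get $\boldsymbol\Sigma_k\le(a+b)\mathbf H_k-ab\,\mathbf I$. Therefore
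$$\mathbf V_k\le(a+b)\mathbf H_k^{-1}-ab\,\mathbf H_k^{-2}\le\frac{(a+b)^2}{4ab}\,\mathbf I.$$
Since $(b-a)/(b+a)=\sinh\Delta/(k-1+\cosh\Delta)$, the theorem follows. □

### A.3 Proof of Proposition 4.1

Let the first covariate be an independent random sign with coefficient zero. Let the second covariate $T$ take two values, with probabilities $2/5$ and $3/5$. Let $p(t)=\mathbb P(Y=1\mid T=t)$ equal $1/4$ and $2/3$ at these values. Then $\mathbb EY=1/2$, and Step 1 of Section 5 applies. Put $\omega=p(1-p)$.

Since $Y$ is binary and $\mathbb E(\psi_k\mid T)=0$, we have $\psi_k=a_k(T)\varepsilon$, where
$$a_k(t)\,\omega(t)=\mathbb E\{\operatorname{Var}(Y_1\mid\mathcal F_k)\mid T_1=t\}.$$
Writing $q_j=\mathbb P(Y_2+\dots+Y_k=j\mid T_2,\dots,T_k)$, this gives
$$a_k(t)=\mathbb E\sum_{j=1}^{k-1}\frac{q_{j-1}q_j}{p(t)q_{j-1}+\{1-p(t)\}q_j}.$$
By (5.1), order $k$ is efficient exactly when $a_k$ is constant. The two values of $a_2$ are
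$$\frac25\cdot\frac12+\frac35\cdot\frac8{21}=\frac37,\qquad\frac25\cdot\frac9{28}+\frac35\cdot\frac12=\frac37.$$
The two values of $a_3$ are
$$\frac4{25}\cdot\frac23+\frac{12}{25}\cdot\frac{203}{312}+\frac9{25}\cdot\frac{68}{117}=\frac{49}{78},$$
$$\frac4{25}\cdot\frac{423}{832}+\frac{12}{25}\cdot\frac{259}{416}+\frac9{25}\cdot\frac23=\frac{129}{208}.$$
Hence $\operatorname{eff}_2=1>\operatorname{eff}_3$.

In this model $r_z$ is bounded above and away from zero. So (5.3) and (5.4) give $\zeta_m=-\operatorname{Cov}(\dot D,D)+O(m^{-3/2})$, and (5.14) holds. The space $\mathcal N$ is the orthogonal sum of the functions of $T$ and the multiples of $\varepsilon$. With $\bar\omega=\mathbb E\omega(T)$, it follows that
$$\sqrt{\bar\omega}\,\lim_{k\to\infty}m\eta_k(z)=\{y-p(t)\}\xi(z)-\frac{\omega(t)}{\bar\omega}\big[p(t)-\mathbb E\{p(T)\mid Y=y\}\big].$$
Because $\mathbb EY=1/2$, we have
$$\{y-p(t)\}\xi(z)=2(2y-1)\omega(t),\qquad\mathbb E\{p(T)\mid Y=y\}=y-2(2y-1)\bar\omega.$$
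Thus $m\eta_k\to\omega(T)\varepsilon/\bar\omega$. The function $\omega$ takes the distinct values $3/16$ and $2/9$, so this limit is not a multiple of $\varepsilon$. The last claim follows from (5.1). □

## B Proofs of the Results in Section 3

### B.1 Proof of Lemma 3.1

Self-adjointness, the bounds on $A_k$, and $A_k\mathcal N=\{0\}$ all follow from (3.1).

Suppose that $A_kh=0$. Every pairing has positive weight, so
$$h(X_1,Y_1)+h(X_2,Y_2)=h(X_1,Y_2)+h(X_2,Y_1)$$
almost surely. Since $\xi>0$, Fubini's theorem gives $h(x,y)=h_1(x)-h_2(y)$ for measurable $h_1,h_2$. Clip both functions to $[-M,M]$. The resulting difference lies in $\mathcal N$, is dominated by $|h|$, and converges to $h$ as $M\to\infty$. Hence $h\in\mathcal N$.

Next, let $h\neq0$ be centered. Suppose that $\phi=h(Z_1)+h(Z_2)+\phi_2$ satisfies $\mathbb E(\phi\mid\mathcal F_2)=0$, where $\phi_2$ is symmetric, square integrable and degenerate. Put
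$$U=(k-1)^{-1}\sum_{i<j}\phi(Z_i,Z_j).$$
For each summand, condition first on the other observations, on $X_i,X_j$, and on the order statistics of $Y_i,Y_j$. This shows that $\mathbb E(U\mid\mathcal F_k)=0$. Also,
$$\mathbb E(US_kh)=k\|h\|^2,\qquad\mathbb EU^2=k\|h\|^2+\frac{k\,\mathbb E\phi_2^2}{2(k-1)}.$$
Cauchy–Schwarz, applied to $U$ and $S_kh-\mathbb E(S_kh\mid\mathcal F_k)$, gives
$$\langle h,A_kh\rangle\ge\frac{\|h\|^4}{\|h\|^2+\mathbb E\phi_2^2/\{2(k-1)\}}.\tag{B.1}$$

If $h=A_2g$, we may take $\phi=S_2g-\mathbb E(S_2g\mid\mathcal F_2)$. Then
$$\|h-A_kh\|^2\le\langle h,h-A_kh\rangle\to0.$$
The range of $A_2$ is dense in $\mathcal N^\perp$, and the $A_k$ are contractions. Therefore $A_k\to\Pi$ strongly. □

### B.2 Proof of Proposition 3.1

For $j\le3$, every $j$th partial derivative of the kernel of $\ell_k$ is bounded, uniformly in $\beta$, by a constant times
$$\Big(\max_{i\le k}\|X_i\|_\infty\max_{i\le k}|Y_i|\Big)^j.$$
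The product in parentheses has $L^4$ norm $O(B)$.

Nemirovski's inequality states that independent centered vectors in $\mathbb R^N$ satisfy $\mathbb E\|\sum V_i\|_\infty^2\lesssim\log(2N)\sum\mathbb E\|V_i\|_\infty^2$ (Dümbgen et al., 2010). Apply it to Hoeffding's representation of a U-statistic as an average of means of independent terms. Together with Markov's inequality, this gives the entrywise bounds
$$\|\nabla\ell_k(\beta^*)\|_\infty=O_{\mathbb P}(Ba_n),\qquad\|\nabla^2\ell_k(\beta^*)+\mathbf H_k\|_\infty=O_{\mathbb P}(B^2a_n),$$
$$\|\mathbf H_k\|_\infty=O(B^2),\qquad\sup_\beta\|\nabla^3\ell_k(\beta)\|_\infty=O_{\mathbb P}(B^3).$$

Fix $x\in\mathbb R$ and put $\widehat{\mathbf v}=(1,-\widehat{\mathbf w}^T)^T$. Then
$$\widehat\ell_k'(\alpha^*+x/\sqrt n)=\widehat{\mathbf v}^T\nabla\ell_k(\beta^*+\boldsymbol\Delta),$$
where $\boldsymbol\Delta$ has first coordinate $x/\sqrt n$ and $\|\boldsymbol\Delta\|_1=O_{\mathbb P}(\|\mathbf v\|_1a_n)$. By Taylor's theorem and the preceding bounds, this derivative equals
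$$\mathbf v^T\nabla\ell_k(\beta^*)-\mathbf v^T\mathbf H_k\boldsymbol\Delta+O_{\mathbb P}(B^3\|\mathbf v\|_1^3a_n^2).$$
The vector $\mathbf H_k\mathbf v$ has first coordinate $1/(\mathbf H_k^{-1})_{11}$, and its other coordinates vanish. Hence
$$\sqrt n\,\widehat\ell_k'(\alpha^*+x/\sqrt n)=\sqrt n\,\mathbf v^T\nabla\ell_k(\beta^*)-\frac x{(\mathbf H_k^{-1})_{11}}+o_{\mathbb P}(1).\tag{B.2}$$

The first term on the right differs from $n^{-1/2}S_n(\mathbf v^TA_k\mathbf s)$ by a centered variable of variance $O(B^2\|\mathbf v\|_1^2/n)=o(1)$. The summands $\mathbf v^TA_k\mathbf s$ have variance $(\mathbf V_k)_{11}/\{(\mathbf H_k^{-1})_{11}\}^2$, and fourth moment $O(B^4\|\mathbf v\|_1^4)=o(n)$. Lyapunov's theorem therefore applies. Since $\widehat\ell_k$ is concave, (B.2) implies that a maximizer exists with probability tending to one and satisfies
$$\sqrt n(\widehat\alpha_k^P-\alpha^*)=(\mathbf H_k^{-1})_{11}\sqrt n\,\mathbf v^T\nabla\ell_k(\beta^*)+o_{\mathbb P}(1).$$
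This proves the proposition. □

## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131, 528–552.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika* 100, 269–276.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* 63, 413–421.

Diao, G., Ning, J. and Qin, J. (2012). Maximum likelihood estimation for semiparametric density ratio model. *Int. J. Biostat.* 8.

Dümbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* 117, 138–160.

Goldberg, Y. and Gorfine, M. (2019). Semiparametric analysis of the proportional likelihood ratio model and omnibus estimation procedure. arXiv:1906.00723.

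Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

He, E. and Yan, Z. (2026). How much is lost by conditioning on the number of events? arXiv:2612.40759.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* 73, 167–170.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: A pairwise pseudolikelihood approach. *J. R. Stat. Soc. B* 62, 773–786.

Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. *Biometrika* 99, 211–222.

Ning, Y., Zhao, T. and Liu, H. (2014). A likelihood ratio framework for high dimensional semiparametric regression. arXiv:1412.2295.

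Xu, X., Reid, N. and Xu, L. (2016). Note on information bias and efficiency of composite likelihood. arXiv:1612.06967.
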